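\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{rabin}{Rabin's Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\P}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\last}{\mathit{last}}
\newcommand{\fr}{\mathit{fr}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\Prot}{\mathit{Pr}}
\newcommand{\at}[1]{\mathsf{#1}}

\title{Model Checking Epistemic Strategy Logic:\\
A Short Decidability Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit Belardinelli's main theorem on Epistemic Strategy Logic (ESL), which states that model checking is in non-elementary time in the formula and is PTIME-complete in the model. We derive the non-elementary bound, for the whole logic, from a five-clause translation into monadic second-order logic and Rabin's tree theorem. PTIME-hardness also holds, but membership in PTIME is false: under the published semantics with perfect recall, model checking one fixed formula is NEXPTIME-hard. We recover PTIME-completeness for perfect recall and fixed agents and actions, provided that knowledge operators apply only to sentences and that temporal operators either preserve the history or also apply only to sentences.
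\end{abstract}

\section{Introduction}

Strategy Logic (SL) specifies multi-agent systems by quantifying explicitly over strategies \cite{CHP10,MMPV14}. Belardinelli \cite{Bel14} combined such quantifiers with knowledge operators, so that a formula can say what an agent knows about a strategy chosen earlier. The main result on this Epistemic Strategy Logic \cite[Theorem~6]{Bel14} makes three assertions about model checking: it can be done in non-elementary time in the formula, it is PTIME-hard in the model, and it is in PTIME in the model. They are made for every recall of strategies, finite or perfect.

In this paper we give short proofs of the first two assertions. \emph{We do not prove the theorem as published, because the third assertion is false.} Our results are as follows.
\begin{itemize}
\item For every recall, model checking $\phi$ on $\P$ takes time bounded by a tower of $O(|\phi|)$ exponentials in $|\P|$ (Theorem~\ref{upper}). With perfect recall, no elementary bound holds even on one fixed model (Theorem~\ref{hardformula}).
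\item For every recall, model checking a certain fixed formula is NP-hard, hence PTIME-hard. With perfect recall and the published semantics, another fixed formula is NEXPTIME-hard, hence unconditionally outside PTIME (Theorem~\ref{hardmodel}).
\item With perfect recall and fixed agents and actions, PTIME-completeness in the model holds when epistemic and temporal operators apply only to sentences (Theorem~\ref{complete}).
\end{itemize}
In the published semantics, strategies forget the past when the argument of a temporal operator is evaluated. In SL they do not. Since the difference may be unintended, we treat both conventions at once. Only the NEXPTIME bound needs the published one. Under the other, Theorem~\ref{complete} needs no restriction on temporal operators.

\medskip\noindent\textbf{Related Work.}
The procedure of \cite{Bel14} follows \cite{MMPV14}. It encodes assignments and states as trees, builds an alternating automaton for each formula, and applies a direction projection theorem. The proofs are deferred to a report that we have not seen, so we do not locate the faulty step. Our counterexamples use only the definitions.

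The closest work to our upper bound is that of Laroussinie and Markey \cite{LM15}. They write strategies as labellings of the execution tree and reduce model checking to quantified CTL, which is as expressive as monadic second-order logic (MSO) \cite{LM14}. The labelling idea also appears in \cite{Pin07}, and we borrow it. Maubert and Murano \cite{MM18} extend this approach to a different epistemic strategy logic, with imperfect information, where knowledge may not refer to strategies quantified outside it. Our simplification is to work in the tree of \emph{all} sequences of states. There a knowledge operator of ESL is just a move to a sibling, so neither an intermediate logic nor a new automaton construction is needed. We cite Rabin's theorem where \cite{Bel14,MMPV14} cite the theory of alternating tree automata. This much cannot be avoided: we show that decidability for ESL implies decidability of MSO on the binary tree.

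The restrictions in Theorem~\ref{complete} have precedents in \cite{MM18} for knowledge and in \cite{LM13} for actions. Bouyer, Gardy and Markey proved a non-elementary lower bound for SL with Boolean goals \cite{BGM15}, and showed that conventions on histories can affect decidability \cite{BGM16}. We also recall that Gardy's thesis \cite{Gar17} proves polynomial-hierarchy lower bounds in the model for SL; we have not rechecked this attribution and do not use it. Representing the Skolem functions of a Boolean formula by strategies goes back to \cite{PRA01}, and has recently been used for stochastic games \cite{GLM26} and for succinct models \cite{HMMT26}. Our models are explicit and deterministic.

\medskip\noindent\textbf{Scheme of the paper.}
Sections~\ref{models} and~\ref{logic} recall the models and the logic. Section~\ref{lowersec} contains the lower bounds, including the counterexample. Section~\ref{uppersec} contains the upper bounds, whose proofs can be read first. Section~\ref{conc} says what is left untreated.

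\section{Epistemic Concurrent Game Models}\label{models}

We use the models of \cite{Bel14}, taken to be finite and with non-empty protocols.

\begin{definition}[ECGM]
An \emph{agent} $i$ has a finite set $L_i$ of local states, a finite set $\Act_i$ of actions, and a protocol $\Prot_i:L_i\to 2^{\Act_i}\setminus\{\emptyset\}$. For a finite set $\Ag$ of agents put $L=\prod_i L_i$ and $\Act=\prod_i\Act_i$. An \emph{epistemic concurrent game model} $\P=\langle \Ag,s_0,\tau,\pi\rangle$ has an initial state $s_0\in L$, a partial transition function $\tau:L\times\Act\to L$, and an interpretation $\pi:AP\to 2^L$ of the atoms. The value $\tau(s,\sigma)$ is defined iff $\sigma(i)\in\Prot_i(s(i))$ for all $i$.
\end{definition}

Let $S$ be the set of states reachable from $s_0$, and write $s\sim_i s'$ iff $s(i)=s'(i)$. A \emph{sink} is a state that is its own only successor. The size $|\P|$ is that of the explicit tables, including an entry for each pair in $L\times\Act$. The next lemma lets us describe models without mentioning local states.

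\begin{lemma}[Presentation]\label{present}
Fix $n$. Let $W$ be a finite set labelled by atoms, with an initial element $w_0$, a function $\delta:W\times\Act_1\times\dots\times\Act_n\to W$, and equivalence relations $\approx_1,\dots,\approx_n$. In logarithmic space one can build an ECGM with agents $0,\dots,n$ whose reachable part is isomorphic to that of $W$. The relation $\sim_i$ corresponds to $\approx_i$ for $i\geq1$, and agent $0$ has a single action.
\end{lemma}

\begin{proof}
Take $L_0=W$ and $L_i=W/{\approx_i}$, and enable all actions everywhere. Put $\hat w=(w,[w]_1,\dots,[w]_n)$ and $s_0=\hat w_0$. Let $\tau(s,\sigma)=\hat w$, where $w=\delta(s(0),\sigma(1),\dots,\sigma(n))$, and give $s$ the atoms of $s(0)$.
\end{proof}

Agent $0$ has no choices, and we ignore it when using the lemma.

\section{Epistemic Strategy Logic}\label{logic}

\begin{definition}[ESL]
Formulas are generated by
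\[
\phi ::= p \mid \neg\phi \mid \phi\to\phi \mid X\phi \mid \phi\,U\phi \mid K_i\phi \mid \exists x_i\phi
\qquad(p\in AP,\ i\in\Ag).
\]
\end{definition}

We use the usual abbreviations, including $\forall x_i$, $\Diamond\phi=\top\,U\phi$ and $\Box\phi=\neg\Diamond\neg\phi$. The set $\fr(\phi)$ of free agents is empty for an atom and is $\Ag$ for a formula whose main operator is $X$ or $U$. Boolean connectives and $K_i$ take the union over their arguments, and $\exists x_i$ removes $i$. A \emph{sentence} has no free agents.

A \emph{history} is any non-empty sequence $h\in S^+$, and $\last(h)$ is its final state. As in \cite{Bel14}, strategies are defined on all such sequences, whether or not they are paths.

\begin{definition}[Strategy]
Fix a \emph{recall} $\gamma$ with $1\leq\gamma\leq\omega$. An \emph{$i$-strategy} is a function $F:S^+\to\Act_i$ with $F(h)\in\Prot_i(\last(h)(i))$. If $\gamma$ is finite, $F(h)$ must depend only on the suffix of $h$ of length $\min(\gamma,|h|)$. The case $\gamma=\omega$ is \emph{perfect recall}. An \emph{assignment} $\chi$ gives each agent $i$ an $i$-strategy $\chi(i)$.
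\end{definition}

Given $\chi$, let $h^{(k)}$ be the history obtained from $h$ by playing $k$ rounds. Thus $h^{(0)}=h$ and $h^{(k+1)}=h^{(k)}\cdot\tau(\last(h^{(k)}),\sigma)$, where $\sigma(i)=\chi(i)(h^{(k)})$.

\begin{definition}[Semantics]\label{sem}
Let $r(h)=\last(h)$ in the \emph{restarting} semantics and $r(h)=h$ in the \emph{continuing} semantics. Boolean connectives have their usual meaning, and
\[
\begin{array}{lcl}
(h,\chi)\models p &\text{iff}& \last(h)\in\pi(p);\\[2pt]
(h,\chi)\models X\psi &\text{iff}& (r(h^{(1)}),\chi)\models\psi;\\[2pt]
(h,\chi)\models \psi\,U\theta &\text{iff}& \text{for some $k\geq0$, } (r(h^{(k)}),\chi)\models\theta\\
&&\text{and } (r(h^{(j)}),\chi)\models\psi \text{ for all } j<k;\\[2pt]
(g\cdot s,\chi)\models K_i\psi &\text{iff}& (g\cdot s',\chi)\models\psi \text{ for all } s'\in S \text{ with } s'\sim_i s;\\[2pt]
(h,\chi)\models \exists x_i\psi &\text{iff}& (h,\chi[i\mapsto F])\models\psi \text{ for some $i$-strategy } F.
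\end{array}
\]
Here $g\in S^*$ and $s\in S$.
\end{definition}

Started at a one-state history, the restarting semantics evaluates every subformula at a one-state history. It is then exactly Definition~5 of \cite{Bel14}. The continuing semantics keeps the past, as SL does. In both, an immediate induction shows that truth depends on $\chi$ only through the free agents.

\begin{definition}[Model Checking Problem]
Given $\P$ and $\phi$, decide whether $(s_0,\chi)\models\phi$ for some $\chi$. If so, we say that $\phi$ \emph{holds} in $\P$.
\end{definition}

Complexity \emph{in the model} means that $\phi$ is fixed, and complexity \emph{in the formula} means that $\P$ is fixed.

\medskip\noindent\textbf{Example.}
Take states $0$ and $1$, with $0$ initial and $p$ true only at $1$. Agent $1$ has perfect recall and chooses the next state. The formula $\exists x_1(X\neg p\wedge\Diamond p)$ holds in both semantics: the agent waits once and then moves. The formula $\exists x_1(X\neg p\wedge XXp)$ holds only in the continuing semantics. In the restarting one, an agent who waits is consulted again on the history $0$, and waits again.

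\section{Model Checking ESL}\label{mc}

Put $\exp_0(n)=n$ and $\exp_{k+1}(n)=2^{\exp_k(n)}$. A problem is \emph{elementary} if it can be decided in time $\exp_k(n)$ for some fixed $k$.

\subsection{Lower Bound}\label{lowersec}

We first fix the model. A \emph{star-free expression} $e$ is built from $\emptyset,\varepsilon,0,1$ by union, concatenation and complement, and denotes a language $\mathcal{L}(e)\subseteq\{0,1\}^*$. Stockmeyer proved that deciding $\mathcal{L}(e)\neq\emptyset$ is not elementary \cite{Sto74}. We use the standard translation of these expressions into three-variable logic, with one agent for each variable.

\begin{lemma}[Star-free Reduction]\label{starfree}
Let $\gamma=\omega$. There are an ECGM $\Q$ and a polynomial-time map $e\mapsto\phi_e$ such that, in either semantics, $\phi_e$ holds in $\Q$ iff $\mathcal{L}(e)\neq\emptyset$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{present}, with arbitrary equivalence relations. Agents $1,2,3$ have actions $0,1,\at{stop}$. There are two main states $0$ and $1$, with $0$ initial. From a main state, the joint action $(b,b,b)$ with $b\in\{0,1\}$ leads to $b$. Every other joint action $\sigma$ leads to a sink $\sigma$. The atom $[i{:}a]$ is true exactly at the sinks with $\sigma(i)=a$.

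A strategy $F$ \emph{follows} the word $w=b_1\cdots b_n\in\{0,1\}^*$ if $F(0b_1\cdots b_{t-1})=b_t$ for $1\leq t\leq n$. It \emph{spells} $w$ if, in addition, $F(0w)=\at{stop}$. Every word is spelled by some strategy. A strategy that spells $w$ follows exactly the prefixes of $w$, and spells no other word. The run from $0$ reaches the sink $\sigma$ iff all three strategies follow some word $w$ and jointly play $\sigma$ at $0w$.

For $\{i,j,k\}=\{1,2,3\}$ and an action $a$, put
\[
\at{word}_i=\exists x_j\exists x_k\Diamond[i{:}\at{stop}],
\qquad
A_a(i,j)=\exists x_k\Diamond([i{:}\at{stop}]\wedge[j{:}a]).
\]
At the history $0$, the formula $\at{word}_i$ says that $\chi(i)$ spells a word. If $\chi(i)$ and $\chi(j)$ spell $w_i$ and $w_j$, then $A_{\at{stop}}(i,j)$ says that $w_i=w_j$, and for a bit $b$, $A_b(i,j)$ says that $w_ib$ is a prefix of $w_j$. Each formula implies the stated property by the description of runs above. For the converses, let the quantified agents copy $\chi(i)$.

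Write $i\prec j$ for $A_0(i,j)\vee A_1(i,j)$, and define
\begin{align*}
\theta_\emptyset(i,j)&=\bot, \qquad\qquad \theta_\varepsilon(i,j)=A_{\at{stop}}(i,j),\\
\theta_b(i,j)&=A_b(i,j)\wedge\neg\exists x_k(\at{word}_k\wedge i\prec k\wedge k\prec j),\\
\theta_{e\cup e'}(i,j)&=\theta_e(i,j)\vee\theta_{e'}(i,j),\\
\theta_{ee'}(i,j)&=\exists x_k(\at{word}_k\wedge\theta_e(i,k)\wedge\theta_{e'}(k,j)),\\
\theta_{\overline e}(i,j)&=(A_{\at{stop}}(i,j)\vee i\prec j)\wedge\neg\theta_e(i,j).
\end{align*}
By induction on $e$, whenever $\chi(i)$ and $\chi(j)$ spell $w_i$ and $w_j$, the formula $\theta_e(i,j)$ says that $w_j\in w_i\mathcal{L}(e)$. Take $\phi_e=\exists x_1\exists x_2(\at{word}_1\wedge\at{word}_2\wedge\theta_e(1,2))$. All temporal operators have propositional arguments, so the choice of semantics is immaterial.
\end{proof}

With Stockmeyer's theorem this gives the following.

\begin{theorem}[Hardness in the Formula]\label{hardformula}
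With perfect recall, in either semantics, model checking ESL on the fixed model $\Q$ is not elementary.
\end{theorem}

We now fix the formula. A \emph{dependency quantified Boolean formula} (DQBF) has the form
\[
\Phi=\forall u_1\cdots\forall u_n\,\exists y_1(D_1)\cdots\exists y_m(D_m)\;C,
\]
where $D_j\subseteq\{u_1,\dots,u_n\}$ and $C$ is a conjunction of non-empty clauses. It is \emph{true} if there are functions $f_j:\{0,1\}^{D_j}\to\{0,1\}$ such that $C$ is satisfied by every valuation $\nu$ with $\nu(y_j)=f_j(\nu|_{D_j})$ for all $j$. Deciding truth is NEXPTIME-complete \cite{PRA01}. Clausal form is no restriction, since auxiliary existential variables may depend on all the $u_i$.

Consider the following formulas, which do not depend on $\Phi$:
\begin{align*}
\mathit{val}&=K_1(\at{var}\to X\,\at{one}),\\
\mathit{ok}&=(\at{pos}\to\mathit{val})\wedge(\at{neg}\to\neg\mathit{val}),\\
\mathit{sat}&=K_3(\at{cl}\to\neg K_2\neg\mathit{ok}),\\
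\phi_1&=\exists x_2\,\mathit{sat},\\
\phi_2&=\exists x_1\forall x_2\,\bigl(K_3(\at{start}\to\Box\,\mathit{ok})\to\mathit{sat}\bigr).
\end{align*}
Agent $2$ will choose a valuation, and agent $1$ will choose the functions $f_j$.

\begin{lemma}[DQBF Reduction]\label{dqbf}
From $\Phi$ one can build in logarithmic space an ECGM $\P_\Phi$, with four agents and at most two actions each, such that:
\begin{enumerate}
\item[(i)] for every recall and either semantics, $\phi_1$ holds in $\P_\Phi$ iff $C$ is satisfiable;
\item[(ii)] for perfect recall and the restarting semantics, $\phi_2$ holds in $\P_\Phi$ iff $\Phi$ is true.
\end{enumerate}
\end{lemma}

\begin{proof}
We apply Lemma~\ref{present}. Agents $1$ and $2$ have actions $0$ and $1$, and agent $3$ has one action. The states are as follows.
\begin{itemize}
\item There are sinks $t_0$ and $t_1$, with $t_1$ labelled $\at{one}$.
\item Each variable $v$ is a state, labelled $\at{var}$. From it, action $b$ of agent $2$ leads to $t_b$.
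\item For each clause $c$ and literal $\ell\in c$ there is a sink $(c,\ell)$, labelled $\at{cl}$.
\item For each $j$, list $D_j$ as $v_1,\dots,v_d$ and put $v_{d+1}=y_j$. There are layers $0,\dots,d+1$. Layer $0$ is one state $q_j$, labelled $\at{start}$. Layer $k\geq1$ consists of $(j,v_k)$ and $(j,\neg v_k)$. From layer $k-1$, action $1$ leads to the first of these and action $0$ to the second. The deciding agent is $2$ if $k\leq d$, and $1$ if $k=d+1$. The last layer consists of sinks.
\item A chain of unlabelled states, one for each state above, begins at the initial state. At each of them agent $2$ either exits to the corresponding state or advances (at the end of the chain, stays put). Thus all states are reachable.
\end{itemize}
The states $(c,\ell)$ and $(j,\ell)$ \emph{carry} the literal $\ell$, and are labelled $\at{pos}$ or $\at{neg}$ according to its sign. For each variable $v$, the state $v$ and the states carrying $v$ or $\neg v$ form a class of $\approx_1$. For each clause $c$, the states $(c,\ell)$ form a class of $\approx_2$. The other classes of these two relations are singletons. The relation $\approx_3$ has only one class.

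An assignment $\chi$ defines the valuation $\nu(v)=\chi(2)(v)$, read off the one-state histories $v$. Every valuation arises in this way, whatever the recall. Now evaluate at one-state histories, in either semantics. At a state carrying $v$ or $\neg v$, the formula $\mathit{val}$ says that $\nu(v)=1$. Hence $\mathit{ok}$ fails exactly at the states carrying a literal that is false under $\nu$. So $\mathit{sat}$ says that every clause has a true literal, that is, $\nu\models C$. This proves (i).

For (ii), note that the paths from $q_j$ to layer $|D_j|$ correspond bijectively to the valuations $\alpha$ of $D_j$. A strategy of agent $1$ defines $f_j(\alpha)$ as its action on the path for $\alpha$. These histories are pairwise distinct, so with perfect recall every tuple $(f_1,\dots,f_m)$ arises.

A strategy of agent $2$ defines $\nu$ and, for each $j$, the valuation $\alpha_j$ of $D_j$ traced by the run from $q_j$. These are determined on histories with different first states, so every tuple $(\nu,\alpha_1,\dots,\alpha_m)$ arises.

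The run from $q_j$ visits the literals of $\alpha_j$, and then the literal giving $y_j$ the value $f_j(\alpha_j)$. In the restarting semantics, $\Box$ evaluates $\mathit{ok}$ at each visited state as a one-state history. Therefore
\[
(q_j,\chi)\models\Box\,\mathit{ok}
\quad\text{iff}\quad
\alpha_j=\nu|_{D_j}\ \text{ and }\ \nu(y_j)=f_j(\alpha_j).
\]
So $\phi_2$ says that there are $f_1,\dots,f_m$ such that, for all $\nu,\alpha_1,\dots,\alpha_m$, these equations for all $j$ imply $\nu\models C$. Eliminating the $\alpha_j$ gives the definition of truth of $\Phi$.
\end{proof}

\begin{theorem}[Hardness in the Model]\label{hardmodel}
For every recall and either semantics, model checking $\phi_1$ is NP-hard, and hence PTIME-hard, under logarithmic-space reductions. For perfect recall and the restarting semantics, model checking $\phi_2$ is NEXPTIME-hard and is not in PTIME.
\end{theorem}

\begin{proof}
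The hardness claims follow from Lemma~\ref{dqbf}. A polynomial-time algorithm for $\phi_2$ would give $\mathrm{EXPTIME}\subseteq\mathrm{NEXPTIME}\subseteq\mathrm{PTIME}$, contrary to the time hierarchy theorem.
\end{proof}

Thus the PTIME upper bound of \cite[Theorem~6]{Bel14} is false for $\gamma=\omega$. For any other recall, or in the continuing semantics, it would imply $\mathrm{PTIME}=\mathrm{NP}$.

\subsection{Upper Bound}\label{uppersec}

For a finite set $\Delta$, view $\Delta^*$ as a tree with a successor relation $z=y\cdot d$ for each $d\in\Delta$. A labelling by a finite alphabet adds one unary predicate for each letter. We use the following classical result \cite{Rab69}, in the form given by the usual inductive construction \cite{Tho97,GTW02}.

\begin{rabin}
Every MSO sentence over labelled trees $\Delta^*$ is equivalent to a nondeterministic parity tree automaton. Truth in the unlabelled tree is decidable in time $\exp_{O(q+1)}(m+|\Delta|)$, where $m$ is the length of the sentence and $q$ is the nesting depth of its blocks of like quantifiers.
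\end{rabin}

Let $\gamma=\omega$. Let $\Hs$ be the structure with universe $S^+$ and the relations
\[
\begin{array}{lcl}
P_p(y)&\text{iff}&\last(y)\in\pi(p),\\
E_{i,a}(y)&\text{iff}&a\in\Prot_i(\last(y)(i)),\\
T_\sigma(y,z)&\text{iff}&\tau(\last(y),\sigma)\text{ is defined and }z=y\cdot\tau(\last(y),\sigma),\\
I_i(y,z)&\text{iff}&y=g\cdot s\text{ and }z=g\cdot s'\text{ for some $g\in S^*$ and }s\sim_i s',\\
R(y,z)&\text{iff}&z=r(y).
\end{array}
\]
A set variable $Z_{i,a}$ will hold the histories at which agent $i$ plays $a$. Put
\begin{align*}
\mathit{Str}_i&=\forall y\bigvee_{a\in\Act_i}\Bigl(E_{i,a}(y)\wedge y\in Z_{i,a}\wedge\bigwedge_{b\neq a}y\notin Z_{i,b}\Bigr),\\
N(y,z)&=\bigvee_{\sigma\in\Act}\Bigl(T_\sigma(y,z)\wedge\bigwedge_{i\in\Ag}y\in Z_{i,\sigma(i)}\Bigr).
\end{align*}
We translate each ESL formula $\phi$ into an MSO formula $\phi^*(y)$. The translation commutes with Boolean connectives. Writing $\psi^r(y)$ for $\exists y'(R(y,y')\wedge\psi^*(y'))$, the other five clauses are
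\begin{align*}
p^*(y)&=P_p(y),\\
(X\psi)^*(y)&=\exists z\,(N(y,z)\wedge\psi^r(z)),\\
(\psi\,U\theta)^*(y)&=\forall Y\Bigl(\forall u\bigl([\theta^r(u)\vee(\psi^r(u)\wedge\exists z{\in}Y\,N(u,z))]\to u\in Y\bigr)\to y\in Y\Bigr),\\
(K_i\psi)^*(y)&=\forall z\,(I_i(y,z)\to\psi^*(z)),\\
(\exists x_i\psi)^*(y)&=\exists(Z_{i,a})_{a\in\Act_i}\,(\mathit{Str}_i\wedge\psi^*(y)).
\end{align*}

\begin{lemma}[Translation]\label{translation}
Let $\gamma=\omega$. In either semantics, $(h,\chi)\models\phi$ iff $\Hs\models\phi^*(h)$ with each $Z_{i,a}$ interpreted as $\chi(i)^{-1}(a)$.
\end{lemma}

\begin{proof}
We use induction on $\phi$. The families $(Z_{i,a})_a$ satisfying $\mathit{Str}_i$ are exactly those that come from $i$-strategies, and $N(y,z)$ says that $z=y^{(1)}$. So every clause except the one for $U$ restates Definition~\ref{sem}.

For $U$, let $V=\{h:(h,\chi)\models\psi\,U\theta\}$. By the induction hypothesis, the premise on $Y$ says that $u\in Y$ whenever $r(u)$ satisfies $\theta$, and whenever $r(u)$ satisfies $\psi$ and $u^{(1)}\in Y$. The set $V$ has this property. Every set with this property contains $V$, by induction on the witness $k$ in Definition~\ref{sem}. Hence $V$ is the intersection of all such sets, which is what the clause defines.
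\end{proof}

\begin{theorem}[Decidability]\label{upper}
For every fixed recall and either semantics, model checking ESL is decidable in time $\exp_{O(|\phi|)}(|\P|)$. For fixed finite recall it is in PSPACE.
\end{theorem}

\begin{proof}
Let $\gamma=\omega$. By Lemma~\ref{translation}, $\phi$ holds in $\P$ iff $\Hs$ satisfies
\begin{equation}\label{sentence}
\exists(Z_{i,a})_{i,a}\Bigl(\bigwedge_i\mathit{Str}_i\wedge\phi^*(s_0)\Bigr).
\end{equation}
The structure $\Hs$ is definable in the tree $S^*$. Its universe consists of the nodes other than the root, and the one-state history $s$ is the $s$-successor of the root. The condition $\last(y)=s$ is $\exists g\,(y=g\cdot s)$. So each relation of $\Hs$ is given by a disjunction over states or pairs of states, of polynomial length and constant quantifier depth.

Each clause of the translation uses each immediate subformula once and adds a bounded number of nested quantifier blocks. Hence (\ref{sentence}) becomes a sentence about $S^*$ of length polynomial in $|\phi|+|\P|$ and block depth $O(|\phi|)$. Rabin's theorem gives the bound.

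For finite $\gamma$ we evaluate Definition~\ref{sem} directly, as is usual for memoryless strategies (cf.\ \cite{CLMM14}). A strategy is a table of polynomial size, and only the last $\gamma$ states of a history matter. There are at most $\gamma|S|^\gamma$ such suffixes, and along a run each determines the next, so that many rounds suffice to evaluate $U$. The recursion therefore uses polynomial space.
\end{proof}

\noindent\textbf{Remark.}
Any proof of Theorem~\ref{upper} also proves that the MSO theory of the binary tree is decidable. Given an MSO sentence, enlarge the model of Lemma~\ref{starfree} to have one \emph{word agent} for each first-order variable. The run stays in the main states while all word agents agree on a bit. For each set variable add an agent $l$ with actions $0,1$, whose action is recorded in the sink but has no other effect. Its strategy denotes the arbitrary set $\{w:\chi(l)(0w)=1\}$. Membership of $w_i$ in this set is expressed by $\Diamond([i{:}\at{stop}]\wedge[l{:}1])$, with the other word agents quantified existentially. Equality and the two successors are expressed as in Lemma~\ref{starfree}, using one spare word agent. MSO quantifiers become strategy quantifiers, relativised to $\at{word}_i$ in the first-order case.

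\medskip
The same translation gives a corrected form of the polynomial bound.

\begin{theorem}[Restricted Completeness]\label{complete}
Let $\gamma=\omega$, and fix the agents and their action sets. Fix a formula $\phi$ in which every $K_i$ is applied to a sentence. In the restarting semantics, assume also that $X$ and $U$ are applied only to sentences. Then model checking $\phi$ is in PTIME. In either semantics, it is PTIME-complete for some such choice of agents, actions and formula.
\end{theorem}

\begin{proof}
\emph{Sentences depend only on the current state.}
Consider the continuing semantics. For $g\in S^*$ put $F^g(h)=F(g\cdot h)$, and define $\chi^g$ agent by agent. The map $F\mapsto F^g$ sends the $i$-strategies onto the $i$-strategies. Induction on $\psi$ therefore gives $(g\cdot h,\chi)\models\psi$ iff $(h,\chi^g)\models\psi$. So the truth of a sentence at $h$ depends only on $\last(h)$.

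It follows by induction that the two semantics agree at one-state histories whenever $X$ and $U$ apply only to sentences. We may thus assume the continuing semantics. It also follows that an innermost subformula $K_i\psi$ can be replaced by a fresh atom, once $\psi$ has been checked at each state. So it suffices to check a fixed formula $\phi$ without knowledge operators, at a given state $s$, in polynomial time.

\emph{The MSO sentence can be fixed.}
Now $\phi^*$ does not mention $I_i$, and $R$ is equality. Let $\Pi\subseteq S^+$ be the set of paths from $s$. It is closed under the relations $T_\sigma$, and any choice of enabled actions on $\Pi$ extends to a strategy. Hence the proof of Lemma~\ref{translation} applies to the restriction of $\Hs$ to $\Pi$.

Let $\Delta=\{1,\dots,|\Act|\}$, and number the distinct successors of each state by distinct elements of $\Delta$. This identifies $\Pi$ with a subtree of $\Delta^*$ whose root is $s$. Label a path ending in $t$ with the atoms of $\phi$ true at $t$, the actions enabled for each agent at $t$, and the partial map sending $\sigma$ to the number of $\tau(t,\sigma)$. Label the other nodes of $\Delta^*$ with $\bot$.

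Neither $\Delta$ nor the label alphabet depends on $\P$. Nor do the formulas that define $\Pi$, $P_p$, $E_{i,a}$ and $T_\sigma$ from the labels. So (\ref{sentence}), with the root in place of $s_0$, becomes a fixed MSO sentence, equivalent to a fixed parity tree automaton. The labelled tree is generated by a deterministic machine with $|S|+1$ states. Acceptance is therefore a parity game on the product of machine and automaton, with $O(|S|)$ positions and a fixed number of priorities. Such games are solvable in polynomial time \cite{GTW02}.

\emph{Hardness.}
Evaluating monotone circuits of fan-in two is PTIME-complete \cite{Gol77}. We use the standard evaluation game, presented through Lemma~\ref{present}. The states are the gates, and the output gate is initial. Agent $1$ chooses an argument at each OR gate, and agent $2$ at each AND gate. The inputs are sinks, and $p$ marks the true ones. If the output is true, agent $1$ can keep the run on true gates. Otherwise agent $2$ can keep it on false gates. So $\exists x_1\forall x_2\Diamond p$ holds iff the output is true.
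\end{proof}

The restriction on $K_i$ cannot be dropped unless $\mathrm{PTIME}=\mathrm{NP}$, since $\phi_1$ and the models $\P_\Phi$ meet all the other hypotheses.

\section{Conclusions}\label{conc}

The semantics of ESL can be written directly in MSO over the tree of state sequences, and this gives the non-elementary upper bound of \cite{Bel14} for the whole logic. The polynomial bound in the model fails for the published semantics with perfect recall, because knowledge operators let a fixed formula compare the choices that one strategy makes in different places. It survives under the hypotheses of Theorem~\ref{complete}.

We have not treated the finer bounds by quantifier alternation that \cite{Bel14} states alongside its main theorem. Nor have we determined the exact complexity in the model for unrestricted formulas, in either semantics.

\end{document}
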